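# Memory Thresholds for Matrix-Free Preconditioning in a Random Eigenbasis

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioner records information about a matrix so that later solves take fewer iterations. We ask how much it must record. Our solvers compute an arbitrary $S$-bit summary of a $d\times d$ positive definite matrix, receive a Gaussian right-hand side, and from then on access the matrix only through matrix–vector products. Suppose the eigenbasis is Haar-random and the spectrum has a limiting distribution in a fixed interval $[1,\kappa]$. We prove that $o(d^2)$ bits then give no advantage: for each fixed $r$, no solver making $r$ products is asymptotically more accurate than $r+1$ steps of unpreconditioned conjugate gradient (CG).

For Gram matrices of $d\times n$ Gaussian data with $d\le n\le 2d$, we determine the whole trade-off. Put $\nu=n-d+1$. At a sufficiently small inverse-polynomial error and for $S\le d^2$, the optimal number of products is $d/(\nu+\sqrt S)$, up to logarithmic factors and an additive constant. At a fixed error, and for $1\ll\nu\ll d$, there is a threshold at $S\asymp\nu^2$. Below it, CG is optimal including its leading constant. Above it, a matrix-free preconditioner uses a vanishing fraction of CG's products.

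## 1 Introduction

Conjugate gradient solves a symmetric positive definite (SPD) system $Ax=b$ to fixed accuracy with $O(\sqrt\kappa)$ matrix–vector products, where $\kappa$ is the condition number. Most preconditioners lower this count by exploiting structure, such as a mesh or a few dominant eigenvalues. Lutz, Haris, Gangrade and Saligrama [15] extracted from a transformer a preconditioner, RAPID, that needs no such structure. They prove that an idealized version conditions every SPD matrix in $O(d\log d\log\kappa)$ expected steps. They propose stopping early to exchange quality for cost, and they leave a matrix-free version open.

A full run of RAPID records roughly as many numbers as $A$ has entries. A run that is much shorter, or a matrix-free method that cannot hold a dense matrix, must manage with far fewer. This raises a question about preconditioning itself:

> *How much must a solver remember about an unstructured matrix before it can outperform plain conjugate gradient?*

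We answer it for the two kinds of random matrices used in [15]. These are prescribed spectra in a Haar-random basis, on which RAPID is tested, and Gaussian Gram matrices, on which it was discovered.

**The model.** A setup phase may inspect all of $A$ and compute without limit, but it keeps only $S$ bits. The solver then receives a Gaussian $b$ and makes $r$ adaptive products with $A$. Anything that does not depend on $A$ is free, including random mixers and pretrained weights.

**No gain below quadratic memory.** Fix a limiting spectrum in $[1,\kappa]$ and a number of products $r$. With $o(d^2)$ bits, the probability of beating the error of $r+1$ CG steps by any fixed margin is exponentially small in $d$ (Theorem 4). The result makes no assumption on the form of the preconditioner or of the outer iteration.

**The full trade-off on Gaussian Gram matrices.** When $\kappa$ grows with $d$, smaller summaries become useful. For nearly square Gaussian data and polynomially small error, the optimal number of products is, up to logarithms,

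$$
\min\Big\{\sqrt\kappa,\ \frac{d}{\sqrt S}\Big\}
$$

(Theorem 7). For square data, $O(d)$ stored numbers reduce each solve from order $d$ products to $\widetilde O(\sqrt d)$, and no summary of that size does substantially better.

**Contributions.**

- We prove that CG is asymptotically optimal against all matrix-free solvers with subquadratic summaries, for a Haar eigenbasis, any limiting spectrum in a fixed interval, and any fixed number of products.
- On nearly square Gaussian Gram matrices, we locate the order of memory at which preconditioning starts to help, and determine the trade-off beyond it up to logarithms.
- We attain this trade-off with a matrix-free preconditioner that stores one small core matrix. Its guarantee holds for every SPD matrix, in exact arithmetic, with a core size set by the small eigenvalues.

## 2 Related Work

**Lower bounds for matrix–vector algorithms.** Nemirovsky [19] proved the optimality of Krylov methods among deterministic algorithms. Randomized lower bounds were obtained by Braverman et al. [1] using Wishart matrices, and by Dereziński, Epperly and Meyer [6]. Chewi et al. [2] reduce adaptive algorithms on rotation-invariant inputs to block Krylov methods. In these results the algorithm starts with no information about the instance, so preconditioning is excluded. We use the Wishart conditioning argument of [1] and the step-by-step sampling of Haar matrices found in [14]. The added difficulty is that our estimates must survive a union bound over all $2^S$ summaries.

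**Preprocessing and memory.** Trade-offs between advice and queries are classical for function inversion [23]. We remove advice by solving many instances at once, a known technique in that area (see [3]). Memory–query trade-offs in optimization [16] restrict working memory and allow no preprocessing. Here working memory is unlimited.

**General-purpose preconditioners.** Random pivoting [8] and the idealized RAPID iteration [15] condition arbitrary SPD matrices, and both record order $d^2$ numbers or more. Nyström methods [7, 9] are compact, but target large eigenvalues. Martinsson and Tropp [17] list randomized preconditioning for other spectra as an open problem. Theorem 4 gives a negative answer for subquadratic matrix-free methods when the eigenbasis is random and the spectrum fills a fixed interval.

**Additive preprocessing.** Adding a random low-rank matrix to repair a nearly singular system is due to Pan and coauthors [20]; see also [22]. Our upper bound uses this idea. We analyze it without a spectral gap, count the bits it stores, and show that the count is nearly optimal.

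**Average-case behavior of CG.** Deift and Trogdon [5] analyze CG on well-conditioned Wishart matrices. We include a short calculation for the nearly square regime.

## 3 Preconditioning as Stored Information

**Solvers.** An *$(S,r)$-solver* has three parts:

1. a random seed $\omega$, independent of the input;
2. a setup map that sends $(A,\omega)$ to a summary $z\in\{0,1\}^S$;
3. an online algorithm that receives $(z,\omega,b)$, makes at most $r$ adaptively chosen exact products $v\mapsto Av$, and returns $\widehat x$.

All maps are measurable and otherwise arbitrary. Writing $\|v\|_A^2=v^\top Av$, we measure

$$
\operatorname{err}=\frac{\|\widehat x-A^{-1}b\|_A}{\|A^{-1}b\|_A}.
$$

In all lower bounds, $b\sim N(0,I_d)$ is independent of $A$ and $\omega$.

**What the model covers.** The summary can hold incomplete factors, sparse approximate inverses, coarse grids, deflation vectors, or the output of a neural network, each at finite precision. After $T$ steps, RAPID's factor is determined by its seed and by one selected column per row per step. RAPID followed by CG is therefore a solver with $S=Td\lceil\log_2d\rceil$. The model does not cover free access to the entries of $A$ during the solve, as in a Gauss–Seidel sweep.

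**Removing the summary.** One summary must serve every right-hand side. We can therefore guess it once and spread the cost of the guess over many solves.

**Lemma 1.** *Let $A$ be random and let $\mathcal E$ be a property of $(A,b,\widehat x)$. Run the online algorithm on $m$ independent right-hand sides with the same $A$. Suppose that, for every fixed $(z,\omega)$, all $m$ runs satisfy $\mathcal E$ with probability at most $p$. Then one run with the true summary satisfies $\mathcal E$ with probability at most $(2^Sp)^{1/m}$.*

*Proof.* By Jensen's inequality, $\Pr(\mathcal E)^m\le\mathbb E[\Pr(\mathcal E\mid A,\omega)^m]$. The right side is the probability that all $m$ runs satisfy $\mathcal E$ with the true summary. A union bound over $z$ shows that it is at most $2^Sp$. ∎

## 4 A Matrix-Free Preconditioner with a Small Core

We first show what a short summary can achieve. Assume $\kappa^{-1}I\preceq A\preceq I$. Choose a target speedup $\sigma\in[1,\sqrt\kappa]$, and set

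$$
\tau=\frac{\sigma^2}{\kappa},\qquad d_\tau(A)=\sum_{i=1}^d\frac{\tau}{\lambda_i(A)+\tau}.
$$

The quantity $d_\tau$ is a smoothed count of the eigenvalues below $\tau$.

### 4.1 Constructing the preconditioner

**Why does a low-rank shift help?** The shifted matrix $A+\tau I$ has a Chebyshev iteration bound about $\sigma$ times smaller than that of $A$, but undoing a full-rank shift is expensive. Let $G\in\mathbb R^{d\times k}$ have independent $N(0,\tau/k)$ entries, and put $A_G=A+GG^\top$. Once $k$ is a large multiple of $d_\tau$, the matrix $A_G$ is spectrally equivalent to $A+\tau I$.

**Undoing the shift.** The Woodbury identity gives

$$
A^{-1}=A_G^{-1}+A_G^{-1}G\,M\,G^\top A_G^{-1},\qquad
M=I+G^\top A^{-1}G=(I-G^\top A_G^{-1}G)^{-1}. \tag{1}
$$

We apply $A_G^{-1}$ iteratively and store only the $k\times k$ core $M$. Deflating $k$ eigenvectors would instead store $dk$ numbers.

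**Algorithm 1.** Given a tolerance $\varepsilon\in(0,1)$, set $\theta=\varepsilon/(100\sigma^4)$.

1. Draw $G$ from the seed. Let $Y=p(A_G)$, where $p$ is the lowest-degree Chebyshev approximation with $|1-\lambda p(\lambda)|\le\theta$ on $[\tau/2,3]$.
2. *Setup.* Compute $(I-G^\top YG)^{-1}$. Store a symmetric approximation $\widehat M$ of it with operator-norm error at most $\theta$.
3. *Solve.* Compute $y=Yb$, and return $\widehat x=y+YG\widehat MG^\top y$.

### 4.2 Guarantee and cost

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\kappa^{-1}I\preceq A\preceq I$, $u\ge1$, and $k\ge C(d_\tau(A)+u)$. With probability at least $1-e^{-u}$, Algorithm 1 achieves $\operatorname{err}\le\varepsilon$ for all $b\ne0$ simultaneously, using*

$$
S\le Ck^2\log\frac{2\sigma}{\varepsilon}\ \text{ bits},\qquad
r\le C\,\frac{\sqrt\kappa}{\sigma}\log\frac{2\sigma}{\varepsilon}\ \text{ products per solve}.
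$$

*The setup accesses $A$ through at most $kr$ products.*

The proof is in Appendix A. The Chebyshev and power-law spectra of [15] satisfy $\lambda_i\ge(i/d)^2$ for $i=0,\dots,d-1$ after normalization. Hence $d_\tau\le1+\frac\pi2d\sqrt\tau$, and $k=O(1+\sigma d/\sqrt\kappa)$ suffices for them.

The matrix $G$ belongs to the seed and is not counted in $S$. For rotation-invariant $A$ and $k\le d/100$, it can be replaced by a shift of $k$ diagonal entries (Appendix A.3).

## 5 Analyzing the Limits of Preconditioning

By Lemma 1, it suffices to show that a solver with no information about $A$ is extremely unlikely to do well on many right-hand sides. We do this first for general spectra, and then with sharp dependence on $\kappa$ for Gram matrices.

### 5.1 Arbitrary spectra in a fixed interval

Fix $\kappa>1$. Let $\Lambda=\Lambda_d$ be deterministic diagonal matrices with entries in $[1,\kappa]$, whose empirical distributions converge weakly to $\mu$. Let $A=U^\top\Lambda U$, with $U$ Haar-distributed on $O(d)$.

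**The CG benchmark.** Define

$$
e_\ell(\mu)^2=\min_{\deg\pi\le\ell,\ \pi(0)=1}\ \frac{\int\pi(\lambda)^2\lambda^{-1}\,d\mu}{\int\lambda^{-1}\,d\mu}.
$$

Then $e_\ell(\mu)$ is the limiting error of $\ell$ CG steps. If $\pi$ is a minimizer for $\ell=r+1$, the vector $A^{-1}(I-\pi(A))b$ attains $e_{r+1}(\mu)$ in the limit, with $r$ products and no summary.

**Small fixed subspaces do not help.** For a vector or subspace $L$, write $\mathcal K_\ell(L)$ for the span of $L,\Lambda L,\dots,\Lambda^{\ell-1}L$.

**Lemma 3.** *For each $r\ge0$ and $\eta>0$ there is $\delta\in(0,1)$ such that the following holds for all large $d$. Let $F$ be a fixed subspace with $\dim F\le\delta d$, and let $y\sim N(0,I_d)$. With probability at least $1-e^{-\delta d}$, every vector in $F+\mathcal K_{r+1}(y)$ has error greater than $e_{r+1}(\mu)-\eta$ for the system $\Lambda x=y$.*

**Main result.** We show that everything learned in earlier runs can be absorbed into such a subspace $F$. The probabilities in Lemma 3 then multiply over order $d$ runs, which pays for guessing order $d^2$ bits.

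**Theorem 4.** *In the setting above, for each $r\ge0$ and $\eta>0$ there is $c=c(\mu,\kappa,r,\eta)>0$ such that, for all large $d$, every $(S,r)$-solver with $S\le cd^2/2$ satisfies*

$$
\Pr\big(\operatorname{err}\le e_{r+1}(\mu)-\eta\big)\le e^{-cd}.
$$

*The same bound holds if the online algorithm may also make $cd$ exact products before it sees $b$, and each of its $r$ later products is replaced by a batch of $w\ge1$ simultaneous products, provided $(S+d)w\le cd^2$.*

The order $d^2$ cannot be raised. A net in operator norm stores $A^{-1}$ to within $\varepsilon/\kappa$ in $O(d^2\log(2\kappa/\varepsilon))$ bits, and this gives error $\varepsilon$ with no products.

**Consequence for condition numbers.** Put $q(K)=(\sqrt K-1)/(\sqrt K+1)$.

**Corollary 5.** *Suppose $\mu$ has a density bounded below by a positive constant on $[1,\kappa]$. Fix $s\ge0$ and $K\ge1$ with $q(K)<q(\kappa)^{s+1}$. Let $N$ be an SPD preconditioner that can be applied using the seed, a summary of $o(d^2)$ bits, and $s$ products with $A$. Then*

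$$
\Pr\big(\kappa(N^{1/2}AN^{1/2})\le K\big)\le e^{-\Omega(d)}.
$$

The Chebyshev polynomial preconditioner of degree $s$ guarantees $q(K)=q(\kappa)^{s+1}$ with no summary, so the boundary is exact. The density assumption holds for all four synthetic families of [15].

For RAPID, Theorem 4 says that $T=o(d/\log d)$ steps give no asymptotic benefit at fixed $\kappa$ and $r$, whichever matrix-free solver uses the result. This is consistent with the experiments in [15], where $d=1024$ and $T$ ranges up to $500$. Proofs are in Appendix B.

### 5.2 The trade-off on Gaussian Gram matrices

Let $A=XX^\top$, where $X\in\mathbb R^{d\times n}$ is standard Gaussian and $d\le n\le2d$. Put $\nu=n-d+1$. The condition number is typically of order $(d/\nu)^2$. The case $n=d$ is the family on which the transformer of [15] was trained.

Let $r_\star(S,\varepsilon)$ be the least $r$ for which some $(S,r)$-solver has $\Pr(\operatorname{err}\le\varepsilon)\ge1/2$.

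**Potential function.** The argument for Theorem 4 is too wasteful when $r$ grows with $d$. We instead track the volume spanned by the errors of $m$ systems. Let $B\in\mathbb R^{d\times m}$ have independent uniform unit columns. For a subspace $V$, let $\Gamma(V)$ be the Gram matrix, in the $A$-inner product, of the errors left by the best approximations from $V$ to the columns of $A^{-1}B$.

A single product can shrink this volume in only one direction. This is true however the algorithm shares work between the systems.

**Lemma 6.** *Suppose an algorithm knows $B$, has no summary of $A$, and adaptively queries $t$ orthonormal vectors spanning $V$. If $t+5m<d$, then*

$$
\mathbb E\big[(\det\Gamma(V))^{-m}\big]\le(\nu+2m)^{m^2}\exp\!\Big(\frac{m(t+m)(\nu+7m)}{d-t-5m}\Big).
$$

**Main result.** Lemma 6 gives tail bounds with exponent of order $m^2$, so $m\approx\sqrt S$ systems pay for the summary. In effect, $S$ bits can do no more than increase $\nu$ by about $\sqrt S$.

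**Theorem 7.** *For the Gaussian Gram matrices above, the following hold.*

*(a) Threshold. Fix $\varepsilon\in(0,1)$, and let $d\to\infty$ with $\nu\to\infty$ and $\nu=o(d)$. If $S=o(\nu^2)$, then*

$$
r_\star(S,\varepsilon)=(1+o(1))\,\frac{2d}{\nu}\log\frac1\varepsilon,
$$

*and unpreconditioned CG attains this value. If $S/\nu^2\to\infty$, then $r_\star(S,\varepsilon)=o(d/\nu)$.*

*(b) Trade-off. There is a universal $C$ such that, for all large $d$, all $0\le S\le d^2$, and all $0<\varepsilon\le1/(300\sqrt d)$,*

$$
\frac{d}{2(\nu+\lceil\sqrt S\rceil)}-6\ \le\ r_\star(S,\varepsilon)\ \le\ \frac{C\,d\log^{3/2}(d/\varepsilon)}{\nu+\sqrt S}.
$$

In terms of the condition number, preconditioning starts to help at order $d^2/\kappa$ bits. At the accuracy of part (b), a large speedup $\sigma$ costs $\sigma^2d^2/\kappa$ bits, up to logarithms. The proof is in Appendix C.

## 6 Conclusion

We measured a preconditioner by the number of bits it stores. For a random eigenbasis and a fixed limiting spectrum, a matrix-free solver needs order $d^2$ bits to gain anything over CG in a fixed number of products. For nearly square Gaussian Gram matrices the threshold falls to order $d^2/\kappa$, and a low-rank shift with a stored core is nearly optimal beyond it.

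Three questions remain open. The bounds in Theorem 7(b) differ by logarithmic factors. Gaussian Gram matrices may not be the hardest inputs, and we do not know the worst-case trade-off when $\kappa$ grows with $d$. Finally, solvers that read individual entries of $A$ during the solve require different lower-bound methods.

## References

[1] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[2] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[3] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

[4] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[5] P. Deift, T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. Quart. Appl. Math., 2021.

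[6] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[7] M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865.

[8] I. Detherage, R. Shah. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023.

[9] Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. SIAM J. Matrix Anal. Appl., 2023.

[10] A. Greenbaum. Iterative Methods for Solving Linear Systems. SIAM, 1997.

[11] D. Hanson, F. Wright. A bound on tail probabilities for quadratic forms in independent random variables. Ann. Math. Statist., 1971.

[12] R. Horn, C. Johnson. Matrix Analysis, 2nd ed. Cambridge University Press, 2013.

[13] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

[14] Y. M. Lu. Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inform. Theory, 2021.

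[15] P. Lutz, T. Haris, A. Gangrade, V. Saligrama. A transformer-derived iterative preconditioner. arXiv:2611.22941.

[16] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[17] P.-G. Martinsson, J. Tropp. Randomized numerical linear algebra: foundations and algorithms. arXiv:2002.01387.

[18] R. Muirhead. Aspects of Multivariate Statistical Theory. Wiley, 1982.

[19] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[20] V. Pan, G. Qian. Randomized preprocessing of homogeneous linear systems of equations. Linear Algebra Appl., 2010.

[21] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math., 2009.

[22] J. Sifuentes, Z. Gimbutas, L. Greengard. Randomized methods for rank-deficient linear systems. Electron. Trans. Numer. Anal., 2015.

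[23] A. Yao. Coherent functions and program checkers. STOC, 1990.

## A Proof of the Small-Core Guarantee

### A.1 The random shift

We use the following bound from [13]. Let $\widehat\Sigma$ be the sample covariance of $k$ independent $N(0,\Sigma)$ vectors, with $\|\Sigma\|\le1$. For $u\ge1$, with probability at least $1-e^{-u}$,

$$
\|\widehat\Sigma-\Sigma\|\le C'\Big(\sqrt{\tfrac{\operatorname{tr}\Sigma+u}{k}}+\tfrac{\operatorname{tr}\Sigma+u}{k}\Big).
$$

Apply it to

$$
\Sigma=\tau(A+\tau I)^{-1},\qquad \widehat\Sigma=(A+\tau I)^{-1/2}GG^\top(A+\tau I)^{-1/2}.
$$

Here $\operatorname{tr}\Sigma=d_\tau(A)$, so the error is at most $1/2$ when $C$ is large. On this event,

$$
\tfrac12(A+\tau I)\preceq A_G\preceq\tfrac32(A+\tau I). \tag{2}
$$

The spectrum of $A_G$ therefore lies in $[\tau/2,3]$. Also,

$$
\|M\|=\|A^{-1/2}A_GA^{-1/2}\|\le\tfrac32(1+\sigma^2)\le3\sigma^2.
$$

### A.2 Error and resources

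Write $A_G^{1/2}YA_G^{1/2}=I+E$ and $Z=A_G^{-1/2}G$. Then $\|E\|\le\theta$, and $\|Z\|\le1$ because $GG^\top\preceq A_G$.

The matrix $I-G^\top YG$ differs from $M^{-1}$ by $Z^\top EZ$, which has norm at most $\theta$. Since $\theta\|M\|\le1/2$, its inverse is within $2\|M\|^2\theta\le18\sigma^4\theta$ of $M$. After rounding, $\|\widehat M-M\|\le19\sigma^4\theta$.

The algorithm returns $Nb$, where $N=Y+YG\widehat MG^\top Y$. By (1),

$$
A_G^{1/2}(N-A^{-1})A_G^{1/2}=E+(I+E)Z\widehat MZ^\top(I+E)-ZMZ^\top.
$$

The norm of this matrix is at most

$$
\theta+3\theta\|M\|+4\|\widehat M-M\|\le86\sigma^4\theta\le\varepsilon.
$$

Since $A\preceq A_G$, it follows that $\|A^{1/2}NA^{1/2}-I\|\le\varepsilon$. This is the claimed error bound for every $b$.

The standard Chebyshev estimate [10] gives $\deg p\le\frac12\sqrt{6/\tau}\log(2/\theta)$. A solve applies $Y$ twice and the setup applies it $k$ times, which gives both product counts.

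The matrix to be stored is symmetric with norm at most $4\sigma^2$. By volume comparison, that ball has a $\theta$-net with at most $(1+8\sigma^2/\theta)^{k^2}$ points. Storing the index of a net point proves the bound on $S$. ∎

Rounding each entry to a multiple of $\theta/k$ is a simpler alternative, and uses $O(k^2\log(2k\sigma/\varepsilon))$ bits.

### A.3 A diagonal shift for rotation-invariant matrices

Let $\Pi_G$ be the orthogonal projector onto the range of $G$. If $k\le d/100$, the Gaussian singular value bounds [4] give

$$
\tfrac12\,\tfrac{\tau d}{k}\Pi_G\preceq GG^\top\preceq2\,\tfrac{\tau d}{k}\Pi_G
$$

with probability $1-e^{-\Omega(d)}$. So $A+\frac{\tau d}{k}\Pi_G$ satisfies (2) with constants $1/4$ and $3$. If the law of $A$ is rotation-invariant, we may replace $\Pi_G$ by the projector onto the first $k$ coordinates without changing the probability of this last event. Section A.2 then applies with adjusted constants.

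## B Proof of the Lower Bound for Arbitrary Spectra

### B.1 Proof of Lemma 3

Write $e=e_{r+1}(\mu)\le1$. We may assume $\eta\le e$ and $\eta<1$. Define

$$
H_{ij}=\int\lambda^{i+j-1}\,d\mu,\qquad 0\le i,j\le r+1.
$$

This matrix is positive definite. Otherwise $\mu$ would be supported on at most $r+1$ points, and then $e=0$.

Let $\Pi$ be the orthogonal projector onto $(\Lambda^{1/2}F)^\perp$. Put $u_j=d^{-1/2}\Lambda^{j-1/2}y$ and $H'_{ij}=u_i^\top\Pi u_j$. For $x\in F+\mathcal K_{r+1}(y)$, there are coefficients with $\pi_0=1$ such that

$$
d^{-1/2}\,\Pi\Lambda^{1/2}(\Lambda^{-1}y-x)=\sum_{j=0}^{r+1}\pi_ju_j.
$$

The squared relative error of $x$ is therefore at least $\pi^\top H'\pi/\|u_0\|^2$.

We have $\mathbb EH'_{ij}=d^{-1}\operatorname{tr}(\Pi\Lambda^{i+j-1})$. Since $I-\Pi$ has rank at most $\delta d$, this differs from $H_{ij}$ by at most $\delta\kappa^{2r+1}+o(1)$. Also, $\mathbb E\|u_0\|^2\to H_{00}$.

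Each of these variables is a quadratic form in $y$ whose matrix has norm at most $\kappa^{2r+1}/d$. By the Hanson–Wright inequality [11], a deviation from the mean by any fixed amount has probability $e^{-\Omega(d)}$, uniformly in $F$. Hence, for small enough $\delta$ and large $d$, with probability at least $1-e^{-\delta d}$,

$$
H'\succeq(1-\eta)H,\qquad\|u_0\|^2\le(1+\eta)H_{00}.
$$

By definition, $\pi^\top H\pi\ge e^2H_{00}$. The error is thus at least

$$
e\sqrt{\frac{1-\eta}{1+\eta}}>e(1-\eta)\ge e-\eta.\qquad∎
$$

### B.2 Proof of Theorem 4

We prove the batched version, which for $w=1$ and large $d$ contains the first statement. Take $\delta$ from Lemma 3, and set

$$
c=\frac{\delta^2}{16(r+1)^2},\qquad m=\Big\lfloor\frac{\delta d}{4(r+1)^2w}\Big\rfloor.
$$

The hypothesis gives $w\le cd$. So $m\ge1$, and hence $m\ge\delta d/(8(r+1)^2w)$.

Fix $(z,\omega)$. Perform the preliminary products once. Then run the online algorithm successively on $b_i=U^\top y_i$, where $y_1,\dots,y_m$ are independent standard Gaussian vectors. The $b_i$ are independent standard Gaussians and are independent of $A$. Call run $i$ *successful* if its error is at most $e_{r+1}(\mu)-\eta$.

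**Sampling the rotation as it is needed.** A product $Av$ consists of a forward evaluation $Uv$, followed by a backward evaluation $U^\top(\Lambda Uv)$. We maintain subspaces $D$ and $R=UD$ on which $U$ has been determined. Given the past evaluations, $U$ restricts to a uniformly random isometry from $D^\perp$ to $R^\perp$. The following procedure therefore reproduces the joint law of all evaluations.

- To evaluate $Uv$ with $v\notin D$, draw a fresh Gaussian $g$. Map the normalized component of $v$ in $D^\perp$ to the normalized component of $g$ in $R^\perp$. This replaces $R$ by $R+\mathbb Rg$.
- To evaluate $U^\top y$, exchange the roles of $D$ and $R$. This replaces $R$ by $R+\mathbb Ry$.

Run $i$ begins with the backward evaluation of $y_i$ and ends with the forward evaluation of its output $\widehat x_i$. Within each batch, we do all forward evaluations first. The run makes at most $rw+1$ evaluations of each kind.

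**Locating the output.** Just before run $i$, draw the $rw+1$ Gaussians reserved for its forward evaluations. Let $L_i$ be their span together with the current $R$. Then $y_i$ is independent of $L_i$ and of all earlier runs.

After the forward evaluations of batch $j$, we have

$$
R\subseteq\mathcal K_j(L_i+\mathbb Ry_i).
$$

This follows by induction on $j$. Forward evaluations add only vectors from $L_i$. The backward evaluations of a batch add only vectors $\Lambda Uv$, where $Uv$ was already in $R$ after that batch's forward evaluations.

Treating the output as batch $r+1$ gives

$$
U\widehat x_i\in F_i+\mathcal K_{r+1}(y_i),\qquad F_i=\mathcal K_{r+1}(L_i).
$$

Counting evaluations,

$$
\dim F_i\le(r+1)\big(2cd+2(r+1)wm\big)\le\delta d.
$$

**Combining the runs.** The error of $\widehat x_i$ for $Ax=b_i$ equals the error of $U\widehat x_i$ for $\Lambda x=y_i$. By Lemma 3, run $i$ is successful with probability at most $e^{-\delta d}$, conditionally on the earlier runs and on $L_i$. All runs are therefore successful with probability at most $e^{-\delta dm}$.

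Finally, $S/m\le8(r+1)^2cd/\delta=\delta d/2$. Lemma 1 bounds the success probability with the true summary by

$$
2^{S/m}e^{-\delta d}\le e^{-\delta d/2}\le e^{-cd}.\qquad∎
$$

### B.3 Proof of Corollary 5

Let $\deg\pi\le\ell$ and $\pi(0)=1$. Chebyshev's extremal property and expansion in Legendre polynomials give, respectively,

$$
q(\kappa)^{2\ell}\le\max_{[1,\kappa]}\pi^2\le\frac{(\ell+1)^2}{\kappa-1}\int_1^\kappa\pi(\lambda)^2\,d\lambda.
$$

The density assumption then implies $e_\ell(\mu)\ge c_\mu q(\kappa)^\ell/(\ell+1)$ for some $c_\mu>0$.

Running $j$ steps of CG preconditioned by $N$ uses at most $r=j(s+1)$ products. If $\kappa(N^{1/2}AN^{1/2})\le K$, the resulting error is at most $2q(K)^j$ [10]. Since $q(K)<q(\kappa)^{s+1}$, this is less than $e_{r+1}(\mu)/2$ for a sufficiently large fixed $j$. Apply Theorem 4 with $\eta=e_{r+1}(\mu)/2$. ∎

## C Proof of the Gaussian Gram Trade-off

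### C.1 The matrix after adaptive products

Write $\mathcal W(a,N)$ for the law of $ZZ^\top$, where $Z$ is an $a\times N$ standard Gaussian matrix and $N\ge a$. We use Bartlett's decomposition [18]. If $W\sim\mathcal W(a,N)$ and $v$ is a fixed unit vector, then

$$
Wv=\zeta v+\sqrt\zeta\,g,\qquad W-\frac{Wvv^\top W}{\zeta}\sim\mathcal W(a-1,N-1)\ \text{ on }v^\perp. \tag{3}
$$

Here $\zeta\sim\chi^2_N$, the vector $g$ is standard Gaussian in $v^\perp$, and $\zeta$, $g$ and the Schur complement are independent.

Let $V_j=[v_1,\dots,v_j]$ hold the first $j$ orthonormal queries, and define

$$
W_j=A-AV_j(V_j^\top AV_j)^{-1}V_j^\top A,\qquad
B_j=B-AV_j(V_j^\top AV_j)^{-1}V_j^\top B.
$$

We regard $W_j$ as an operator on $V_j^\perp$, which contains the columns of the residual $B_j$. With $v=v_{j+1}$, one step of block elimination gives

$$
W_{j+1}=W_j-\frac{W_jvv^\top W_j}{v^\top W_jv},\qquad
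B_{j+1}=B_j-\frac{W_jv\,v^\top B_j}{v^\top W_jv}. \tag{4}
$$

Both $B_j$ and $A-W_j$ are known after $j$ products, so observing $Av$ is equivalent to observing $W_jv$. By (3) and induction, as in [1], the conditional law of $W_j$ given $B$ and the first $j$ products is $\mathcal W(d-j,n-j)$.

The errors of the best approximations from the span of $V_j$ are the columns of $A^{-1}B_j$. The compression of $A^{-1}$ to $V_j^\perp$ is $W_j^{-1}$. Their Gram matrix is therefore $\Gamma_j=B_j^\top W_j^{-1}B_j$.

Let $O_j$ be an orthonormal basis for the range of $B_j$, and put $\Delta_j=\det(B_j^\top B_j)$. Then

$$
\det\Gamma_j=\frac{\Delta_j}{\Xi_j},\qquad\Xi_j=\det\big(O_j^\top W_j^{-1}O_j\big)^{-1}. \tag{5}
$$

The matrix $(O_j^\top W_j^{-1}O_j)^{-1}$ is the Schur complement of $W_j$ onto a known $m$-dimensional subspace. By repeated use of (3), it has law $\mathcal W(m,\nu+m-1)$. Thus, given the observations, $\Xi_j$ is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu+m-1}$.

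### C.2 Proof of Lemma 6

For a positive integer $p$, the exact chi-square moments give

$$
\mathbb E(\chi_a^2)^p=\prod_{l=0}^{p-1}(a+2l)\le(a+p)^p,\qquad
\mathbb E(\chi^2_a)^{-p}\le(a-2p)^{-p}\quad(a>2p). \tag{6}
$$

Put $\gamma=(\nu+7m)/(d-t-5m)$.

**One product.** Condition on the first $j<t$ products, and let $v=v_{j+1}$. The ratio $\Delta_{j+1}/\Delta_j$ does not change if $B_j$ is multiplied on the right by an invertible matrix. We may therefore take its columns $o_1,\dots,o_m$ to be orthonormal, with $o_2,\dots,o_m$ orthogonal to $v$. Write

$$
o_1=v\cos\phi+u\sin\phi,
$$

where $u\in V_j^\perp$ is a unit vector orthogonal to $v,o_2,\dots,o_m$.

By (3) and (4), the columns $o_2,\dots,o_m$ are unchanged, while $o_1$ becomes $u\sin\phi-g\cos\phi/\sqrt\zeta$. Let $g'$ be the component of $g$ orthogonal to $o_2,\dots,o_m$. It is standard Gaussian in dimension $a=d-j-m$, and

$$
\frac{\Delta_{j+1}}{\Delta_j}=\frac{Q}{\zeta},\qquad
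Q=\big\|\sqrt\zeta\,u\sin\phi-g'\cos\phi\big\|^2,\qquad\zeta\sim\chi^2_{n-j}. \tag{7}
$$

In particular, $B_{j+1}$ has full rank almost surely.

We claim that $Q$ stochastically dominates $\chi^2_a$ for every $\phi$. Given $\zeta$, the law of $Q$ is stochastically nondecreasing in $\zeta$, because a noncentral chi-square increases with its noncentrality. Since $n-j\ge a$, replacing $\zeta$ by $\|h\|^2$, for an independent $h\sim N(0,I_a)$, makes $Q$ stochastically smaller. By rotation invariance of $g'$, the resulting variable has the law of $\|h\sin\phi-g'\cos\phi\|^2$, which is $\chi^2_a$.

Cauchy–Schwarz and (6) now give the conditional bound

$$
\mathbb E\Big(\frac{\Delta_j}{\Delta_{j+1}}\Big)^m
\le\big(\mathbb E\zeta^{2m}\ \mathbb EQ^{-2m}\big)^{1/2}
\le\Big(\frac{n-j+2m}{d-j-5m}\Big)^m\le e^{\gamma m}. \tag{8}
$$

**The initial volume.** By Gram–Schmidt, $\Delta_0=\prod_{i=1}^{m-1}\beta_i$, with independent $\beta_i\sim\operatorname{Beta}(\frac{d-i}2,\frac i2)$. Each factor satisfies

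$$
\mathbb E\beta_i^{-m}=\prod_{l=1}^m\frac{d-2l}{d-i-2l}\le\Big(1+\frac m{d-3m}\Big)^m\le e^{\gamma m}.
$$

Combining this with (8) yields $\mathbb E\Delta_t^{-m}\le e^{\gamma m(t+m)}$.

**The final factor.** Given the observations, (6) implies $\mathbb E\,\Xi_t^m\le(\nu+2m)^{m^2}$. Substituting into (5) proves the lemma. ∎

### C.3 The lower bounds in Theorem 7

Let $\xi_\nu$ be the lower quartile of $\chi^2_\nu$. Then $\xi_\nu\ge\xi_1>0.1$, and $\xi_\nu/\nu\to1$ as $\nu\to\infty$.

Take an $(S,r)$-solver with $\Pr(\operatorname{err}\le\varepsilon)\ge1/2$. Since $\|b\|^2/(b^\top A^{-1}b)\sim\chi^2_\nu$, the property

$$
\mathcal E:\qquad\|\widehat x-A^{-1}b\|_A^2\le\varepsilon^2\|b\|^2/\xi_\nu
$$

holds with probability at least $1/4$.

Let $m\ge1$ satisfy $m(r+6)<d$. Fix $(z,\omega)$, run the online algorithm on $b_1,\dots,b_m$, and also query each output. Orthonormalize the queries as they arrive, and add arbitrary new directions if necessary, so that there are exactly $t=m(r+1)$. Let $B$ have columns $b_i/\|b_i\|$. The lengths $\|b_i\|$ are independent of $(A,B)$, so we may condition on them and apply Lemma 6.

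The query space contains every output. If all runs satisfy $\mathcal E$, every diagonal entry of $\Gamma_t$ is at most $\varepsilon^2/\xi_\nu$. Hadamard's inequality then gives $\det\Gamma_t\le(\varepsilon^2/\xi_\nu)^m$. By Lemma 6 and Markov's inequality, this has probability at most

$$
p=\left[\frac{\varepsilon^2(\nu+2m)}{\xi_\nu}\exp\!\Big(\frac{(r+2)(\nu+7m)}{d-m(r+6)}\Big)\right]^{m^2}.
$$

Lemma 1 requires $4^{-m}\le2^Sp$. Taking logarithms,

$$
\frac{(r+2)(\nu+7m)}{d-m(r+6)}\ \ge\ \log\frac{\xi_\nu}{\varepsilon^2(\nu+2m)}-\frac{S+2m}{m^2}\log2. \tag{9}
$$

**Part (a).** Since $S=o(\nu^2)$ and $\nu\to\infty$, we can choose $m\to\infty$ with $S=o(m^2)$ and $m=o(\nu)$. We may assume $r\le(2d/\nu)\log(1/\varepsilon)$, since otherwise there is nothing to prove. Then $m(r+6)=o(d)$, and (9) becomes

$$
(1+o(1))\,\frac{(r+2)\nu}{d}\ge2\log\frac1\varepsilon-o(1).
$$

As $d/\nu\to\infty$, this is the claimed lower bound.

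**Part (b).** Take $m=\nu+\lceil\sqrt S\rceil$, and suppose $m(r+6)<d/2$. Since $\nu+7m\le8m$, the left side of (9) is less than $8$. We also have $\nu+2m\le3m<d/4$ and $(S+2m)/m^2\le3$. The right side is therefore at least

$$
\log\frac{0.4}{d\varepsilon^2}-3\log2\ge\log36000-3\log2>8.
$$

This is a contradiction, so $r\ge d/(2m)-6$.

### C.4 CG attains the bound below the threshold

CG returns the best approximation from the space obtained by querying the current residual at each step. This is the case $m=1$, $\phi=0$ of (7). By (5), its error after $t$ products satisfies

$$
\operatorname{err}^2=\frac{\Xi_0}{\Xi_t}\prod_{j<t}\frac{Q_j}{\zeta_j},
$$

where the variables $Q_j\sim\chi^2_{d-j-1}$ and $\zeta_j\sim\chi^2_{n-j}$ are all independent. Both $\Xi_0$ and $\Xi_t$ have law $\chi^2_\nu$, so their ratio tends to $1$ in probability.

Take $t=\lceil\alpha d/\nu\rceil$ with $\alpha>0$ fixed, so that $t=o(d)$. We have $\mathbb E\log\chi^2_a=\log a+O(1/a)$ and $\operatorname{Var}(\log\chi^2_a)=O(1/a)$. The logarithm of the product therefore has mean $-\alpha+o(1)$ and variance $O(t/d)=o(1)$.

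Hence $\operatorname{err}^2\to e^{-\alpha}$ in probability. Every $\alpha>2\log(1/\varepsilon)$ suffices, which matches the lower bound in part (a).

### C.5 The remaining upper bounds

We check the hypotheses of Theorem 2 for $A'=A/(9d)$.

**Extreme eigenvalues.** The bound $\Pr(\|X\|>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$ from [4] gives $A'\preceq I$ with probability $1-o(1)$. By [21], there are universal constants such that, for all $x>0$,

$$
\Pr\Big(s_{\min}(X)\le x\big(\sqrt n-\sqrt{d-1}\big)\Big)\le(Cx)^\nu+e^{-cn}.
$$

Also $\sqrt n-\sqrt{d-1}\ge\nu/(3\sqrt d)$. So for a universal $C_0\ge2$ and $\kappa_0=(C_0d/\nu)^2$, we have $\kappa_0^{-1}I\preceq A'\preceq I$ with probability at least $0.9$ when $d$ is large.

**Small eigenvalues.** Let $j=\lceil d\sqrt\tau\rceil+1$. If $j<d$, let $A_\circ$ be the leading principal submatrix of $A$ of order $d-j$. Cauchy interlacing [12] and the inverse Wishart mean [18] give

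$$
d_\tau(A')\le j+9d\tau\operatorname{tr}A_\circ^{-1},\qquad
\mathbb E\operatorname{tr}A_\circ^{-1}=\frac{d-j}{n-d+j-1}\le\frac1{\sqrt\tau}.
$$

Thus $\mathbb E\,d_\tau(A')\le10d\sqrt\tau+2$. This bound is trivial when $j\ge d$. For $\tau=\sigma^2/\kappa_0$, Markov's inequality gives $d_\tau(A')=O(\sigma\nu)$ with probability at least $0.9$.

Apply Theorem 2 with $u=3$ and $k=\Theta(\sigma\nu)$. For every $1\le\sigma\le\sqrt{\kappa_0}$, we obtain a solver that succeeds with probability greater than $1/2$ and uses

$$
O\Big(\sigma^2\nu^2\log\frac{2\sigma}\varepsilon\Big)\ \text{ bits},\qquad
O\Big(\frac d{\sigma\nu}\log\frac{2\sigma}\varepsilon\Big)\ \text{ products}. \tag{10}
$$

**Part (a).** If $S/\nu^2\to\infty$, let $\sigma\to\infty$ slowly enough that $\sigma\le\sqrt{\kappa_0}$ and the summary in (10) fits in $S$ bits. The number of products is then $o(d/\nu)$.

**Part (b).** Put $L=\log(d/\varepsilon)$, so that the logarithms in (10) are $O(L)$. Let $\sigma_0=c_1\sqrt{S/L}/\nu$, for a small universal $c_1>0$. There are three cases.

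- If $\sigma_0<1$, plain CG uses $O(dL/\nu)$ products, and $\nu+\sqrt S=O(\nu\sqrt L)$.
- If $1\le\sigma_0\le\sqrt{\kappa_0}$, take $\sigma=\sigma_0$ in (10). This uses $O(dL^{3/2}/\sqrt S)$ products, and $\nu\le\sqrt S$.
- If $\sigma_0>\sqrt{\kappa_0}$, take $\sigma=\sqrt{\kappa_0}$. This uses $O(L)$ products, and $\nu+\sqrt S\le3d$.

In each case the summary fits in $S$ bits, and the number of products is $O(dL^{3/2}/(\nu+\sqrt S))$. This completes the proof of Theorem 7. ∎
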